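# A Wilks theorem for monotone and Lipschitz classifiers under label noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Boucheron and Massart showed that the empirical excess risk of a bounded contrast satisfies the moment bounds of a Gamma variable. We prove a chi-square limit theorem for the 0–1 loss over two nonparametric classes on $[0,1]^d$, $d\ge2$: monotone classifiers and classifiers with a 1-Lipschitz boundary. The design density is continuous and positive. The Bayes boundary is $C^1$ and satisfies the shape constraint strictly. Labels are flipped at a constant rate in $(0,1/2)$ on each side of it. The mean of the empirical excess risk is then equivalent to $aD_n$, where $D_n$ is $n^{1-1/d}$ times an explicit weighted area of the boundary. Its variance is equivalent to $bD_n$, and after multiplication by $2a/b$ it is asymptotically chi-square with matching mean. The constants $a,b$ depend on the class and the flip rates, but not on the design or the boundary. The result on the mean holds for all flip rates. The other two hold for all flip rates when $d\le3$, and for small rates and almost every pair of rates when $d\ge4$. In the same range we obtain the exact asymptotics of the excess risk, averaged over the two extreme minimizers.

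**Keywords** Wilks phenomenon · Empirical excess risk · Classification noise · Shape constraints · Central limit theorem

**Mathematics Subject Classification** 62G20 · 62H30 · 60F05 · 60D05

## 1 Introduction

Wilks [21] proved that twice the log-likelihood ratio of a regular parametric model has a chi-square limit. The theorem is useful because the limit depends on the model through a single number. Fan, Zhang and Zhang [8] found a version of this in nonparametric smoothing. There, a multiple of the statistic is close to a chi-square variable with many degrees of freedom, and the multiplier is free of nuisance parameters.

Boucheron and Massart [5] asked what remains of the phenomenon in statistical learning. The log-likelihood ratio is replaced by the *empirical excess risk*

$$Z_n=n\Big(R_n(\bar f)-\min_{f\in\mathcal F}R_n(f)\Big),$$

where $R_n$ is the empirical risk and $\bar f$ minimizes the true risk over $\mathcal F$. They proved a Bernstein inequality for $Z_n$. For a Vapnik–Chervonenkis class under random classification noise, their bounds are those of a Gamma law. Its shape is the dimension of the class, up to a logarithm, and its scale depends only on the noise.

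These are upper bounds with unspecified constants, and they leave three questions open. Is $Z_n$ really close to a Gamma variable? Is the scale really free of the design and of the target? What counts the degrees of freedom when the class has infinite dimension?

We answer these questions for monotone classifiers and for Lipschitz boundary fragments on $[0,1]^d$. Let the design have a continuous positive density $p$. Let the Bayes set $K$ have a $C^1$ boundary that satisfies the shape constraint strictly, with unit normal $\nu$. Suppose that labels are flipped with probability $q_0$ outside $K$ and $q_1$ inside $K$, where $0<q_0,q_1<1/2$. Put

$$D_n=n^{1-1/d}\int_{\partial K\cap[0,1]^d}p^{1-1/d}\,J(\nu)\,d\sigma, \tag{1}$$

where $\sigma$ is surface measure and $J$ is an explicit function given in Sect. 2. We prove that

$$\mathbb EZ_n\sim aD_n,\qquad \operatorname{Var}Z_n\sim bD_n,\qquad \sup_u\big|\mathbb P\{rZ_n\le u\}-\mathbb P\{\chi^2_{r\mathbb EZ_n}\le u\}\big|\to0, \tag{2}$$

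with $r=2a/b$. The positive constants $a,b,r$ do not depend on $p$ or $K$.

The first statement in (2) holds for all $(q_0,q_1)$. The other two hold in each of the following cases:

- $d=2$ or $3$, for all $(q_0,q_1)$;
- any $d$, if $q_0$ and $q_1$ are small enough;
- any $d$, for all but countably many points of each line $q_0+q_1=\text{const}$.

Thus the case $q_0=q_1$, $d\ge4$, is settled only at low noise. The constants are defined as limits, and we have no closed form for them. For planar Lipschitz boundaries, under slightly more smoothness, we show that $\mathbb EZ_n=aD_n+O(1)$. In that case the degrees of freedom in (2) can be replaced by $raD_n$.

Chi-square limits in growing dimension have mostly been obtained for smooth likelihoods [18,19]. See [6] for recent finite-sample bounds in logistic regression. Under a monotonicity constraint, Banerjee and Wellner [3] found a pivotal limit for testing the value of a univariate function at a point. For estimating sets such as ours, the theory concerns rates [10,13,14], and Han [9] proved that empirical risk minimization attains optimal rates beyond the Donsker regime. We know of no earlier limit law or exact constant for $Z_n$ in these noisy problems.

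Limit theorems are available for noiseless relatives such as the number of maximal points of a sample, where a functional like (1) also appears [22]. They rest on stabilization [15], the property that a new point has only a local effect. With noise, the minimizer solves a global minimum cut problem [16], and this property is no longer apparent.

Our substitute is a comparison inequality for classes closed under unions and intersections (Proposition 2). If such a class is enlarged and the *mean* of $Z_n$ changes little, then its *fluctuations* change little, provided that the mean has no corner as a function of the label probabilities. This lets us cut the class into independent blocks.

Several ideas are borrowed. The exchange argument of Lemma 1 is standard in lattice optimization [20]. The link between differentiability of a free energy and uniqueness of a monotone system goes back to Lebowitz and Martin-Löf [12]. Chatterjee [7] used monotonicity to prove a central limit theorem for the random field Ising model. To exclude corners when $d\le3$, we adapt the rounding argument of Aizenman and Wehr [1].

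Section 2 fixes the setting. Section 3 treats the mean and Sect. 4 the fluctuations. Section 5 turns to testing and to penalties. Two localization lemmas are proved in the appendix.

## 2 Notation and background

Let $d\ge2$ and $\mathcal X=[0,1]^d$. We work with one of two self-dual cones $\Gamma$, each with a unit vector $e$ and a function $J$:

- **(M)** $\Gamma=[0,\infty)^d$, $\;e=(1,\dots,1)/\sqrt d$, $\;J(\nu)=\sqrt d\,(\nu_1\cdots\nu_d)^{1/d}$;
- **(L)** $\Gamma=\{z:z_d\ge(z_1^2+\dots+z_{d-1}^2)^{1/2}\}$, $\;e=(0,\dots,0,1)$, $\;J(\nu)=(\nu_d^2-\nu_1^2-\dots-\nu_{d-1}^2)^{1/2}$.

Write $z\le z'$ if $z'-z\in\Gamma$. A set $C$ is a *lower set* if $C-\Gamma\subset C$. The class $\mathcal F$ consists of the classifiers equal to $+1$ on a lower set and to $-1$ elsewhere. These are the nonincreasing classifiers in case (M) and the 1-Lipschitz boundary fragments in case (L).

We use coordinates $z=(x,t)$, with $x\in e^\perp\simeq\mathbb R^{d-1}$ and $t=e\cdot z$. A *column* is a set $I\times\mathbb R$, where the base $I$ is a cube. Every lower set other than $\emptyset$ and $\mathbb R^d$ lies between the open and the closed subgraph of a $\sqrt d$-Lipschitz function.

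A $C^1$ function $\phi$ has *slack* $\gamma\in(0,1]$ if $(y-\nabla\phi(x),1)\in\Gamma$ for all $x$ and all $|y|\le\gamma$. In that case the subgraph of $\phi+\psi$ is a lower set for every $\gamma$-Lipschitz $\psi$.

**Assumption 1** (*design and boundary*) The density $p$ of $X$ is continuous and positive on $\mathcal X$. The set $K$ is the subgraph of a $C^1$ function $\phi$ with positive slack, and $\partial K$ meets the interior of $\mathcal X$. In case (L), $0<\phi<1$ on $[0,1]^{d-1}$.

**Assumption 2** (*noise*) The function $\eta(z)=\mathbb P\{Y=1\mid X=z\}$ equals $q_0$ off $K$ and $1-q_1$ on $K$, where $q=(q_0,q_1)\in(0,1/2)^2$.

Both assumptions are in force in all the theorems. The letters $\kappa,c$ denote positive constants that may change from line to line. They never depend on $n$ or on the size of a column, and they can be chosen locally uniformly in $q$. We write $s=t-\phi(x)$ for the height above $\partial K$.

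### 2.1 Lattices

Encode a sample by the signed measure $S=\sum_iY_i\delta_{X_i}$, and let $N$ be the counting measure of the $X_i$. For the 0–1 loss,

$$Z_n=\max_{C\text{ lower}}S(C)-S(K).$$

A *lattice* is a family of sets that contains $K$ and is closed under arbitrary unions and intersections. All our lattices are defined by order constraints, which makes the quantities below measurable. For a lattice $\mathcal L$, put $Z=\max_{\mathcal L}S-S(K)$. Since $S$ is additive, there are a largest maximizer $\overline C$ and a smallest maximizer $\underline C$. Define

$$\xi=\mathbf 1_{\overline C}+\mathbf 1_{\underline C},\qquad \mathcal E=(\overline C\setminus K)\cup(K\setminus\underline C).$$

The *envelope* $\mathcal E$ is the set of points at which some maximizer differs from $K$.

Let $g(z)=\max_{C\ni z}S(C)-\max_{C\not\ni z}S(C)\in\mathbb Z\cup\{\pm\infty\}$. Then $\overline C=\{g\ge0\}$ and $\underline C=\{g\ge1\}$. Adding the observation $(z,\pm1)$ changes $g(z)$ by $\pm1$, and it changes $Z$ by

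$$\nabla_{z,+}Z=\mathbf 1_{\overline C}(z)-\mathbf 1_K(z),\qquad \nabla_{z,-}Z=\mathbf 1_K(z)-\mathbf 1_{\underline C}(z). \tag{3}$$

Both increments vanish off $\mathcal E$.

**Lemma 1** *Let $\mathcal L_1\subset\mathcal L_2$ be lattices with statistics $Z_1,Z_2$, and let $\tilde S-S$ be a nonnegative measure. If $C$ maximizes $S$ over $\mathcal L_1$ and $\tilde C$ maximizes $\tilde S$ over $\mathcal L_2$, then*

$$(\tilde S-S)(C\setminus\tilde C)\le Z_2(S)-Z_1(S).$$

*For a fixed lattice, $\xi$ is a pointwise nondecreasing function of $S$.*

*Proof* Comparing $\tilde C$ with $C\cup\tilde C$ gives $\tilde S(C\setminus\tilde C)\le0$. Also $S(C\setminus\tilde C)=S(C)-S(C\cap\tilde C)\ge Z_1(S)-Z_2(S)$. This proves the inequality. If the lattices coincide, both quantities must vanish. Then $C\cup\tilde C$ maximizes $\tilde S$ and $C\cap\tilde C$ maximizes $S$, which gives the monotonicity. □

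For a region $W$, let $Z(W)$ be the statistic of the lattice of lower sets, computed from the observations in $W$. Its envelope is regarded as a subset of $W$.

A *band* is a set $P=K^+\setminus K^-$, where $K^-\subset K\subset K^+$ are lower sets. The statistic $Z(W\cap P)$ is the maximum defining $Z(W)$, restricted to $K^-\subset C\subset K^+$. Hence $Z(W\cap P)\le Z(W)$. A band contains the segment between any two of its comparable points. So if a band is a finite union of pieces with disjoint closures, points of different pieces are incomparable, and $Z$ is additive over the pieces.

### 2.2 Poisson samples

We mostly use Poisson samples, whose design points have an intensity measure $\mu$. The Poisson version of our model has $\mu=np\,dz$.

We need three standard facts about a Poisson process with finite intensity $Q$ and a functional $F$ with bounded increments [11, Chaps. 4, 18, 19]. The first is Mecke's formula. The second is

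$$\int(\mathbb E\nabla F)^2\,dQ\le\operatorname{Var}F\le\mathbb E\int(\nabla F)^2\,dQ. \tag{4}$$

The third is that the derivative of $\mathbb EF$ along a perturbation $\dot Q$ of the intensity is $\int\mathbb E\nabla F\,d\dot Q$.

Let $q^\lambda=(q_0+\lambda,q_1-\lambda)$, which amounts to replacing $\eta$ by $\eta+\lambda$. By (3),

$$\partial_{q_0}\mathbb EZ=\mathbb E\!\int_{K^c}\!\xi\,d\mu,\qquad \partial_{q_1}\mathbb EZ=\mathbb E\!\int_K(2-\xi)\,d\mu,\qquad \frac{d}{d\lambda}\mathbb E_{q^\lambda}Z=\mathbb E_{q^\lambda}\!\int(\xi-2\cdot\mathbf 1_K)\,d\mu. \tag{5}$$

By Lemma 1, $\mathbb EZ$ is convex in $q_0$, in $q_1$ and in $\lambda$.

In the next two lemmas the sample is Poisson and $\eta$ need not be piecewise constant. We only assume that $2\eta-1\ge\beta$ on $K$ and $2\eta-1\le-\beta$ off $K$, for some $\beta>0$.

**Lemma 2** *Let $K$ be any lower set. Suppose that $\mu$ is finite with density at most $\rho$, and that $W$ is covered by $m$ columns with unit base. There is a random variable $T$ such that*

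$$Z(W)+N(\mathcal E)+\mu(\mathcal E)\le T,\qquad \mathbb Ee^{T/\kappa}\le e^{\kappa m},$$

*where $\kappa$ depends on $d,\rho,\beta$. In particular the mean and the variance of $Z(W)$ are $O(m)$.*

**Lemma 3** *Let $\phi$ have slack $\gamma$, let $B$ be a cube of side at least 1, and let $W=\{x\in B,\ |s|\le h\}$ with $1\le h\le\infty$. Suppose that the density of $\mu$ lies in $[1/\rho,\rho]$ on $W$. Cut $B$ into equal cubes $I$ of side between 1 and 2. Let $R_I$ be the supremum of $|s|$ on the part of $\mathcal E$ over $I$, and let $N_I$ be the number of observations over $I$ with $|s|\le R_I$.*

*(a) Each moment of $R_I$ and of $N_I$ is bounded in terms of $d,\gamma,\rho,\beta$ only.*

*(b) Let $Q\subset B$ be a cube of side $\ell\ge1$, let $\psi(x)=\gamma(\operatorname{dist}(x,\partial Q)-1)_+$, and let $P=W\cap\{-\psi<s\le\psi\}$. Then $Z(P)\le Z(W)$ and $\mathbb E[Z(W)-Z(P)]\le\kappa\ell^{d-2}$.*

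When $h=\infty$, we exclude $C=\emptyset,\mathbb R^d$ and compute $S(C)-S(K)$ on $C\triangle K$. By the law of large numbers, maximizers exist and agree with those for all large finite $h$. Part (a) lets us pass to the limit $h\to\infty$ in (4) and in the integrated form of (5).

After a dilation by $n^{1/d}$, Lemma 2 shows that the Poisson version of our model satisfies

$$\mathbb P\{N(\mathcal E)+\mu(\mathcal E)>\kappa n^{1-1/d}\}\le \exp(-n^{1-1/d}). \tag{6}$$

**Lemma 4** *If $n'$ is an independent Poisson variable with mean $n$, then $\mathbb E(Z_{n'}-Z_n)^2=O(n^{1-2/d})$.*

*Proof* Conditioning on the Poisson count shows that (6) holds for each fixed sample size, up to a factor $O(\sqrt n)$ in the probability. Let $n/2\le k<l\le2n$, and let $\underline C_k,\underline C_l$ be the smallest maximizers for these sample sizes.

The difference $Z_k-Z_l$ is at most the number of indices $k<i\le l$ with $X_i\in\underline C_k\triangle K$. This number is conditionally binomial. Likewise, $Z_l-Z_k$ is at most the number of these indices with $X_i\in\underline C_l\triangle K$, which is conditionally hypergeometric by exchangeability. Outside a negligible event, both conditional means are $O((l-k)n^{-1/d})$. Therefore

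$$\mathbb E(Z_l-Z_k)^2\le\kappa(l-k)n^{-1/d}+\kappa(l-k)^2n^{-2/d}.$$

Average over $n'$. The event $|n'-n|>n/2$ contributes an exponentially small amount. □

Since $n^{1-2/d}=o(D_n)$, it is enough to prove (2) for the Poisson version, whose statistic we denote by $Z$.

## 3 The mean of the empirical excess risk

The *standard column* is $[0,L]^{d-1}\times\mathbb R$, with Lebesgue intensity, $K=\{t\le0\}$ and noise $q$. Let $\zeta_L$ be its statistic, and set

$$a_L=L^{1-d}\,\mathbb E\zeta_L,\qquad b_L=L^{1-d}\operatorname{Var}\zeta_L .$$

The reason for pivotality is that every small piece of the model is an affine image of this column. For each unit vector $\nu$ interior to $\Gamma$, there is a linear automorphism $A_\nu$ of $\Gamma$ with determinant 1 and $A_\nu^{\top}e=\nu/J(\nu)$. It is a diagonal matrix in case (M) and a Lorentz boost in case (L), and it depends continuously on $\nu$. It maps $\nu^\perp$ onto $e^\perp$ and multiplies areas in this hyperplane by $|A_\nu^{-\top}\nu|=J(\nu)$.

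### 3.1 Cutting the class into blocks

**Proposition 1** *Fix $L\ge3$. For large $n$ there are lattices $\mathcal L_1\subset\mathcal L_2$ of subsets of $\mathcal X$, not depending on $q$, with the following properties.*

*(i) Outside an event of probability at most $\exp(-n^{1-1/d})$, the maximizers over $\mathcal L_1$ are the maximizers over all lower sets.*

*(ii) $Z_2=Z^{\rm rest}+\sum_{j\le j_n}Z(W_j)$, with independent summands and $j_nL^{d-1}\sim D_n$. Uniformly in $j$, $Z(W_j)$ converges to $\zeta_L$ in law and in all moments. The mean and variance of $Z^{\rm rest}$, and the expected measure of its envelope, are $o(D_n)$.*

*(iii) $Z_2\ge Z_1\ge\sum_jZ(P_j)$, where the $P_j\subset W_j$ are bands with $\mathbb E[Z(W_j)-Z(P_j)]\le\kappa L^{d-2}$.*

*Proof* Let $\delta=n^{-1/(2d^2)}$, and extend $p$ to a continuous positive function on $\mathbb R^d$.

*Blocks.* Cut $e^\perp$ into cubic patches of side $\sqrt\delta$. Over each patch $\alpha$ meeting the projection of $\mathcal X$, choose a point $z_\alpha\in\partial K$ with normal $\nu_\alpha$. Introduce the coordinates

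$$z\mapsto(np(z_\alpha))^{1/d}A_{\nu_\alpha}(z-z_\alpha).$$

This map preserves the order. It sends $K$ to the subgraph of a function $\phi_\alpha$, whose slack is bounded below uniformly in $\alpha$ and $n$.

In the new coordinates, consider the sets $\{x\in B,\ |t-\phi_\alpha(x)|\le h\}$, where $B$ runs through a grid of cubes of side $L$. Take $h=\kappa\delta n^{1/d}$, with $\kappa$ so large that these sets cover the original tube $\{|s|\le\delta\}$. In the original coordinates they have diameter $O(\delta)$. Keep those that lie inside $\mathcal X$ and over the patch $\alpha$. The sets kept, for all patches, are the disjoint blocks $W_j$.

In its own coordinates, each block has intensity $1+o(1)$ and a boundary of slope $o(1)$, uniformly in $j$. The blocks cover $\partial K\cap\mathcal X$ up to an area $o(1)$. The area formula for $A_\nu$ therefore gives $j_nL^{d-1}\sim D_n$.

By Lemma 3(a), all moments of $Z(W_j)$ are bounded for fixed $L$. By the same lemma, cutting the block at height $R$ changes $Z(W_j)$ with a probability that tends to zero uniformly as $R\to\infty$. For fixed $R$, and after a translation, the observations in the cut block converge in total variation to those of the cut standard column. The same holds for their positions relative to $K$. This proves the convergence in (ii).

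*The rest.* A point of $\mathcal X\cap\{|s|\le\delta\}$ outside the blocks is within $\kappa\delta$ of $\partial\mathcal X$, or its projection is within $\kappa\delta$ of a patch boundary.

The points of the second kind form one additional piece. It is covered by $O(\sqrt\delta\,n^{1-1/d})$ columns of width $n^{-1/d}$.

As further pieces, take the strips of width $\kappa\delta$ along the faces of $\mathcal X$, with the previous pieces removed. In case (L), take only the strips along the vertical faces; the other two faces are at positive distance from $\partial K$. These strips are covered by $O(\delta n^{1-1/d})$ columns of width $n^{-1/d}$. In case (M), a diagonal map sends a strip to a unit cube with intensity $O(n\delta)$. After a dilation it is covered by $O((n\delta)^{1-1/d})$ unit columns.

Lemma 2 now shows that the sum $Z^{\rm rest}$ of the statistics of these additional pieces has the properties stated in (ii).

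*The lattices.* Let $V$ be the union of the blocks and the additional pieces. Let $\mathcal L_1$ consist of the lower sets of $\mathcal X$ that agree with $K$ outside $V$. Let $\mathcal L_2$ consist of the sets that agree with $K$ outside $V$ and are lower sets within each block and each additional piece.

Suppose that a lower set differs from $K$ at a point of $\mathcal X\setminus V$. Then it differs from $K$ on a truncated cone in $\mathcal X$ of volume at least $c\delta^d$. Since $n\delta^d=n^{1-1/(2d)}$, (i) follows from (6).

Finally, let $P_j$ be given by Lemma 3(b) with $Q=B$, in the coordinates of $W_j$. The $P_j$ are bands with disjoint closures, and their union is a band contained in $V$. This gives (iii). □

### 3.2 The first-order asymptotics

**Theorem 1** *For every $d\ge2$ and $q\in(0,1/2)^2$, the limit $a(q)=\lim_{L\to\infty}a_L$ exists and is positive. It satisfies $0\le a_L-a\le\kappa/L$ for $L\ge3$, and*

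$$\mathbb EZ_n/D_n\to a(q).$$

*Proof* Proposition 1 gives

$$a_L-\kappa/L\le\liminf\mathbb EZ/D_n\le\limsup\mathbb EZ/D_n\le a_L .$$

Letting $L\to\infty$ shows that both limits exist and coincide. For positivity, fix $L$. With probability bounded below, $P_j$ contains exactly one observation and its label is flipped. On this event $Z(P_j)=1$, so (iii) gives $a>0$. Lemma 4 transfers the result to $Z_n$. □

The function $\lambda\mapsto a(q^\lambda)$ is convex, as a limit of convex functions. We call $q$ **regular** if this function is differentiable at $\lambda=0$. Regularity does not involve $p$ or $K$.

## 4 Fluctuations

### 4.1 A generic comparison inequality

Replacing $\mathcal L_1$ by $\mathcal L_2$ changes the mean by an amount of order $D_n/L$, which is far larger than the standard deviation of $Z$. The next result shows that this change is almost deterministic. It uses no geometry.

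**Proposition 2** *Let $\mathcal L_1\subset\mathcal L_2$ be lattices, and consider a Poisson sample with finite non-atomic intensity $\mu$. Let $G_i(u)$ be the mean of $Z_i$ when $\eta$ is replaced by $\eta+u$. Fix $\lambda>0$ with $\lambda\le\eta\le1-2\lambda$, and let $\varepsilon$ be the maximum of $G_2-G_1$ on $\{-\lambda,0,\lambda,2\lambda\}$. Then*

$$\operatorname{Var}(Z_2-Z_1)\le\mathbb E\int|\xi_2-\xi_1|\,d\mu\le\frac{5\varepsilon}\lambda+\frac2\lambda\big[G_1(2\lambda)-G_1(\lambda)-G_1(0)+G_1(-\lambda)\big].$$

*Proof* We have $|\xi_2-\xi_1|=\mathbf 1_{\overline C_1\triangle\overline C_2}+\mathbf 1_{\underline C_1\triangle\underline C_2}$. So the first inequality follows from (3) and (4).

For the second, couple the samples $S$ and $\tilde S$ for $\eta$ and $\eta+\lambda$ as follows. They share a common Poisson part. In addition, $S$ has a set $\Xi_-$ of negative observations and $\tilde S$ has a set $\Xi_+$ of positive ones. The three parts are independent, and $\Xi_\pm$ are Poisson with intensity $\lambda\mu$. Lemma 1 gives

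$$(\Xi_++\Xi_-)\big(\overline C_1(S)\setminus\underline C_2(\tilde S)\big)\le Z_2(S)-Z_1(S).$$

By the description of the extreme maximizers through $g$,

$$z\in\underline C_2(\tilde S+\delta_z)\iff z\in\overline C_2(\tilde S),\qquad z\in\overline C_1(S-\delta_z)\iff z\in\underline C_1(S).$$

Apply Mecke's formula to $\Xi_+$ and to $\Xi_-$, and write $\tilde\xi_2=\xi_2(\tilde S)$. The expectation of the left side equals

$$\lambda\,\mathbb E\mu\big(\overline C_1(S)\setminus\overline C_2(\tilde S)\big)+\lambda\,\mathbb E\mu\big(\underline C_1(S)\setminus\underline C_2(\tilde S)\big)=\lambda\,\mathbb E\int(\xi_1-\tilde\xi_2)_+\,d\mu .$$

It is therefore at most $\varepsilon$. Since $\tilde\xi_2\ge\xi_2$,

$$|\xi_1-\xi_2|\le2(\xi_1-\tilde\xi_2)_++(\tilde\xi_2-\xi_1)+(\tilde\xi_2-\xi_2).$$

Integrating and using (5), we get

$$\mathbb E\int|\xi_1-\xi_2|\,d\mu\le2\varepsilon/\lambda+2G_2'(\lambda)-G_1'(0)-G_2'(0).$$

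By convexity, $\lambda G_2'(\lambda)\le G_2(2\lambda)-G_2(\lambda)$ and $\lambda G_i'(0)\ge G_i(0)-G_i(-\lambda)$. Replacing $G_2$ by $G_1$ in these bounds costs $3\varepsilon/\lambda$. □

### 4.2 The limit theorem

**Lemma 5** *If $q$ is regular, then $a$ has partial derivatives $\partial_0a,\partial_1a$ at $q$. They are the limits of the partial derivatives of $\mathbb EZ/D_n$ and of $a_L$, and*

$$(1-1/d)\,a\le q_0\,\partial_0a+q_1\,\partial_1a. \tag{7}$$

*Proof* By (5) and Lemma 1, the increase of $\partial_{q_i}\mathbb EZ$ as $q_i$ runs over $[q_i-\lambda,q_i+\lambda]$ is at most the increase of $\frac d{du}\mathbb E_{q^u}Z$ over $[-\lambda,\lambda]$. Divide by $D_n$, let $n\to\infty$, and then let $\lambda\to0$. The latter increase tends to zero by regularity. So $a$ is differentiable in each variable, and convexity gives the convergence of the derivatives.

Only flipped labels can increase $Z$. Differentiating in the intensity and using (3) and (5), we get

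$$n\frac d{dn}\mathbb EZ\le q_0\,\partial_{q_0}\mathbb EZ+q_1\,\partial_{q_1}\mathbb EZ.$$

Integration in $n$ gives (7). □

**Theorem 2** *Let $q$ be regular. Then $b(q)=\lim_{L\to\infty}b_L$ exists and is positive, and*

$$\frac{\operatorname{Var}Z_n}{D_n}\to b,\qquad\frac{Z_n-\mathbb EZ_n}{\sqrt{bD_n}}\Rightarrow\mathcal N(0,1).$$

*Consequently (2) holds with $r=2a/b$.*

*Proof* Apply Proposition 2 to the lattices of Proposition 1. By Theorem 1,

$$\limsup_n\frac1{D_n}\mathbb E\int|\xi_2-\xi_1|\,d\mu\le\frac\kappa{L\lambda}+\frac2\lambda\big[a(q^{2\lambda})-a(q^\lambda)-a(q)+a(q^{-\lambda})\big].$$

Let $L\to\infty$ and then $\lambda\to0$. By regularity the right side tends to zero. Using Proposition 1(i), we conclude that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{D_n}\Big(\operatorname{Var}(Z_2-Z)+\mathbb E\int|\xi_2-\xi|\,d\mu\Big)=0. \tag{8}$$

For fixed $L$, Proposition 1(ii) and Lyapunov's theorem give

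$$\operatorname{Var}Z_2/D_n\to b_L,\qquad (Z_2-\mathbb EZ_2)/\sqrt{D_n}\Rightarrow\mathcal N(0,b_L).$$

By (8), $(\sqrt{b_L})$ is a Cauchy family as $L\to\infty$. Its limit $\sqrt b$ is also the limit of $(\operatorname{Var}Z/D_n)^{1/2}$, and $(Z-\mathbb EZ)/\sqrt{D_n}\Rightarrow\mathcal N(0,b)$.

It remains to show that $b>0$. In the standard column, (5) gives $2\,\mathbb E\mu(\mathcal E)\ge(\partial_{q_0}+\partial_{q_1})\mathbb E\zeta_L$. By Lemma 5, this is at least $cL^{d-1}$ for large $L$. By Lemma 3(a), there is an $R$ independent of $L$ such that at least half of $\mathbb E\mu(\mathcal E)$ comes from $\{|t|\le R\}$. Keep only the flipped labels in the lower bound of (4), and apply the Cauchy–Schwarz inequality:

$$\operatorname{Var}\zeta_L\ge\min(q_0,q_1)\int_{|t|\le R}\mathbb P\{z\in\mathcal E\}^2\,dz\ge cL^{d-1}.$$

Lemma 4 transfers these conclusions to $Z_n$. Finally, $rZ_n$ is asymptotically normal, with mean $r\mathbb EZ_n\to\infty$ and variance equivalent to $2r\mathbb EZ_n$. The same is true of $\chi^2_{r\mathbb EZ_n}$, which proves (2). □

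### 4.3 Regular noise levels

**Theorem 3**

*(a) On each line $q_0+q_1=\mathrm{const}$, all but countably many $q$ are regular.*

*(b) If $d\le3$, every $q\in(0,1/2)^2$ is regular.*

*(c) For every $d$ and both cones, there is $q_*>0$ such that every $q\in(0,q_*)^2$ is regular.*

*Proof* Part (a) follows from convexity.

For (b) and (c), suppose that the derivative of $a(q^\lambda)$ has a jump $\theta>0$ at zero. Work in the standard column of side $M$, a power of 2. For small $\epsilon>0$, take four independent Poisson processes:

- *common* positive and negative observations, with intensities $\eta-\epsilon$ and $1-\eta-\epsilon$;
- *extra* positive and negative observations, each with intensity $2\epsilon$.

Let $S^+$ consist of the common and the extra positive observations, and $S^-$ of the common and the extra negative ones. These samples have noise $q^{\epsilon}$ and $q^{-\epsilon}$. Put $\Delta=\xi(S^+)-\xi(S^-)\in\{0,1,2\}$.

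By (5), convexity and Theorem 1, $\liminf_MM^{1-d}\,\mathbb E\int\Delta\,dz\ge\theta$. By Lemma 3(a), there is then an $R$, independent of $\epsilon$, such that

$$\mathbb E\int_{|t|\le R}\Delta\,dz\ge\tfrac12\theta M^{d-1}\qquad\text{for all }M\ge M(\epsilon). \tag{9}$$

We derive a contradiction in each case.

*Proof of (b).* Let $Q$ be a dyadic subcube of the base, of side $\ell\ge R$, and let $\lambda\ge0$ be small. Define a law $\mathbb P_{Q,\lambda}$ by changing the intensities in $Q\times[-\ell,\ell]$ only. In that box there are no extra observations, and the common ones have intensities $\eta+\lambda\mathbf 1_{|t|\le R}$ and $1-\eta-\lambda\mathbf 1_{|t|\le R}$. Let

$$\Psi(\lambda)=\mathbb E_{Q,\lambda}[Z(S^+)-Z(S^-)],\qquad\text{so that}\qquad\Psi'(\lambda)=\mathbb E_{Q,\lambda}\int_{Q\times[-R,R]}\Delta\,dz.$$

Apply Lemma 3(b) to each sample. The set $P$ splits into a part over $Q$ and a part over its complement. On the first part the two samples coincide. On the second, their laws do not depend on $\lambda$. Hence

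$$\Psi(\lambda)-\Psi(0)\le\kappa_0\ell^{d-2},$$

with $\kappa_0$ independent of $M,Q,\epsilon,\lambda$.

Fix $T>4\kappa_0/\theta$. Let $Q_k(z)$ be the dyadic cube of side $2^k$ below $z$, and let $\lambda_k=\tau2^{-k(d-1)/2}$ for $0\le\tau\le T$. For $k$ larger than some $k_0$, the last inequality applies to all these values. Summing it over the cubes of side $2^k$ gives

$$\int_0^T\!\!\int_{|t|\le R}\mathbb E_{Q_k(z),\lambda_k}\Delta(z)\,dz\,d\tau\le\kappa_0\,2^{k(d-3)/2}M^{d-1}\le\kappa_0M^{d-1}. \tag{10}$$

This is where $d\le3$ is used.

We now show that the change of law disappears on averaging over $k$. Fix $z$ and $\tau$, and let $\Lambda_k=d\mathbb P_{Q_k(z),\lambda_k}/d\mathbb P$. If $f_k$ is the ratio of the modified intensity to the original one, then $\log\mathbb E\Lambda_k\Lambda_l$ is the integral of $(f_k-1)(f_l-1)$ against the original intensity. Thus, for $k_0<k,l\le k_0+k_1$,

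$$|\log\mathbb E\Lambda_k\Lambda_l|\le\kappa T^2R\,2^{-|k-l|(d-1)/2}+\kappa\epsilon\,2^{d(k_0+k_1)}.$$

If $\epsilon2^{d(k_0+k_1)}\le1$, it follows that

$$\mathbb E\Big(\frac1{k_1}\sum_{k=k_0+1}^{k_0+k_1}\Lambda_k-1\Big)^2\le\kappa(T,R)\Big(\frac1{k_1}+\epsilon\,2^{d(k_0+k_1)}\Big).$$

Choose $k_1$ large and then $\epsilon$ small, so that the right side is at most $(\theta/16R)^2$. The average over $k$ of $\mathbb E_{Q_k(z),\lambda_k}\Delta(z)$ is then at least $\mathbb E\Delta(z)-\theta/(8R)$. Take $M$ large, average (10) over $k$, and use (9). We obtain $T\theta/4\le\kappa_0$, which contradicts the choice of $T$.

*Proof of (c).* We show by a Peierls argument that $\mathbb P\{\Delta(z)\ne0\}\to0$ as $\epsilon\to0$, uniformly in $M$ and in $z$ with $|t|\le R$. This contradicts (9).

Let $C^+=\overline C(S^+)$ and $C^-=\underline C(S^-)$. By Lemma 1, all maximizers of either sample lie between these two sets. So we may assume that $z\in C^+\setminus C^-$. Form the graph whose vertices are $z$ and the observations in $C^+\setminus C^-$, with an edge between comparable points. Both maximization problems split over its components. Hence $\Delta(z)=0$ unless the component of $z$ contains an extra observation. Extra observations have intensity $4\epsilon$, so it suffices to prove that the diameter of this component is uniformly tight.

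Call an observation *bad* if it is extra or has a flipped label, and *good* otherwise. Within the column, set $\Gamma(y)=(y-\Gamma)\setminus K$ for $y\notin K$, and $\Gamma(y)=(y+\Gamma)\cap K$ for $y\in K$. Let $A^+$ be the union of the cones $\Gamma(y)$ over the bad observations in $C^+\setminus K$. Define $A^-$ likewise from $K\setminus C^-$.

The lower set $(K\cup A^+)\cap C^+$ contains all positive observations of $S^+$ in $C^+$. By optimality it also contains the negative ones. Thus $A^+$ contains all observations in $C^+\setminus K$. Similarly, $A^-$ contains all those in $K\setminus C^-$.

Cut the column into cubic cells of side $\ell$, a power of 2, aligned with $\{t=0\}$. Consider the columns of cells that meet the closure of $\Gamma(z)\cup A^+\cup A^-$. Let $U$ be the connected family of these columns that contains $z$. Comparable points have cones with intersecting closures. So the observations in the component of $z$ lie in $(A^+\cup A^-)\cap U$.

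Let $m$ be the number of columns of $U$. Let $m'$ be the number of cells contained in $(A^+\cup A^-)\cap U$, and let $n_b$ be the number of bad observations in that set. The following facts hold with constants depending only on $\Gamma$, except for $\kappa_R$.

1. In each column of $U$, the cells contained in $A^+$ form a stack starting at $t=0$. The set $A^+$ extends at most $\kappa$ cells beyond this stack, because $K\cup A^+$ is a lower set. The same holds for $A^-$.

2. The $m'$ cells contain at most $n_b$ good observations. Indeed, removing $A^+\cap U$ from $(K\cup A^+)\cap C^+$ leaves a lower set, so $S^+(A^+\cap U)\ge0$. Similarly $S^-(A^-\cap U)\le0$.

3. We have $m\le\kappa(n_b+m')+\kappa_R$. A cone of height at most $\kappa\ell$ meets boundedly many columns. Any column met by a higher cone is within boundedly many columns of a full cell, as one sees by moving towards the apex. The term $\kappa_R$ accounts for $\Gamma(z)$.

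There are at most $\kappa^u$ choices of $U$ and of the stacks with $m+m'=u$. By Facts 1–3, there is $c>0$ such that, for $u\ge u_R$, one of two events must occur:

- there are at least $cu$ bad observations in a specified set of at most $\kappa u$ cells;
- there are fewer than $cu$ good observations in a specified set of at least $cu$ cells.

For large $\ell$, Poisson tail bounds give

$$\mathbb P\{m+m'=u\}\le\kappa^u\Big[\big(\kappa\ell^d(\max(q_0,q_1)+4\epsilon)\big)^{cu}+e^{-c\ell^du/10}\Big].$$

Choose $\ell$ large and then $q_*$ small, both depending only on $\Gamma$. For small $\epsilon$, the right side is at most $2^{-u}$. This proves tightness. □

## 5 Application: testing and penalization

### 5.1 Likelihood ratio tests under random classification noise

Take $q_0=q_1=(1-\beta)/2$, as in [5, Sect. 5]. For known $\beta$, the log-likelihood ratio for testing a given Bayes set $K$ against all lower sets is

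$$Z_n\log\frac{1+\beta}{1-\beta}.$$

Theorems 2 and 3 give its null distribution for every $\beta\in(0,1)$ if $d\le3$, and for $\beta$ close to 1 in any dimension. The multiplier $r$ depends only on the class and on $\beta$.

In general the degrees of freedom $r\mathbb EZ_n$ are identified only to first order, which does not justify replacing them by $raD_n$. In the following case the replacement is valid.

**Theorem 4** *In case (L) with $d=2$, suppose that $p$ and $\phi'$ are Lipschitz. For every $q\in(0,1/2)^2$,*

$$\mathbb EZ_n=aD_n+O(1),\qquad D_n=\sqrt n\int_0^1\sqrt{p(x,\phi(x))\,(1-\phi'(x)^2)}\,dx.$$

*Hence the Kolmogorov distance between the laws of $rZ_n$ and $\chi^2_{raD_n}$ tends to zero.*

*Proof* By Lemma 4 we may use the Poisson version. Extend $p$ to a Lipschitz function on the plane, bounded above and away from zero, and extend the sample accordingly. Let

$$\omega(x)=\sqrt n\int_0^x\sqrt{p(y,\phi(y))(1-\phi'(y)^2)}\,dy.$$

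Define increasing functions $F_\pm$ by $F_\pm(\phi(x)\pm x)=\pm\omega(x)$, and new coordinates by $t'\pm x'=F_\pm(t\pm x)$.

This change of coordinates preserves the order, and it is $\sqrt n$ times a fixed bi-Lipschitz map. It sends $\partial K$ to the horizontal axis and $\partial K\cap\mathcal X$ to $[0,D_n]$. Its Jacobian $F_+'F_-'$ equals $np$ on $\partial K$. So the new intensity is bounded above and below, and it equals $1+O(|t'|/\sqrt n)$.

Let $W'=[0,D_n]\times\mathbb R$ in the new coordinates. Interpolate linearly between the new intensity and 1. By (3) and Lemma 3(a), the derivative of $\mathbb EZ(W')$ along the interpolation is bounded by

$$\kappa n^{-1/2}\int|t'|\,\mathbb P\{z\in\mathcal E\}\,dz=O(1).$$

Theorem 1 with $L=D_n$ now gives $\mathbb EZ(W')=aD_n+O(1)$.

It remains to compare $Z$ with $Z(W')$. Apply Lemma 3(b) to $W'$, with $Q$ equal to its base and with a small fixed $\gamma$. The resulting band lies in the image of $\mathcal X$. Hence $\mathbb EZ\ge\mathbb EZ(W')-O(1)$.

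Conversely, fix a small $\delta_0>0$. By (6), outside a negligible event $Z$ equals the statistic of $\{0\le x\le1,\ |s|\le\delta_0\}\subset\mathcal X$. Dilate this region by $\sqrt n$ and apply Lemma 3(b) in the same way. For small $\gamma$, the resulting band has its image in $W'$. Hence $\mathbb EZ\le\mathbb EZ(W')+O(1)$.

The last assertion follows from Theorems 2 and 3(b). □

### 5.2 The excess risk and the minimal penalty

The classical Wilks phenomenon also concerns the true excess risk. Here the empirical risk minimizer is not unique, so a rule for ties is needed. We choose between $\overline C$ and $\underline C$ by a fair coin. Given the $n$ observations, the excess risk of this rule is

$$\mathcal R_n=\tfrac12\big(R(\overline C)+R(\underline C)\big)-R(K),$$

where $R(C)$ is the misclassification probability of the classifier defined by $C$.

**Theorem 5** *If $q$ is regular, then $n\mathcal R_n/D_n$ converges in $L^1$ to*

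$$a_{\rm risk}(q)=\tfrac12\big[(1-2q_0)\,\partial_0a+(1-2q_1)\,\partial_1a\big]>0.$$

*Proof* With $\mu=np\,dz$,

$$2n\mathcal R_n=(1-2q_0)\int_{K^c}\xi\,d\mu+(1-2q_1)\int_K(2-\xi)\,d\mu.$$

For the Poisson version, the convergence of the expectation follows from (5) and Lemma 5, and positivity from (7).

To prove concentration, use (8) to replace $\xi$ by $\xi_2$. The right side becomes a sum of $O(D_n)$ independent block terms, plus a remainder with mean $o(D_n)$. For fixed $L$, the block terms have bounded second moments by Lemma 3(a). Letting $n\to\infty$ and then $L\to\infty$ proves convergence in $L^1$.

For a sample of fixed size, fix a small $\lambda>0$. Outside an exponentially small event, both this sample and its Poisson version can be placed between nested Poisson samples of mean sizes $(1-\lambda)n$ and $(1+\lambda)n$. Take the positive observations of the larger one and the negative observations of the smaller one. Then add positive observations and thin the negative ones, so as to reach the intensities $(\eta+\lambda)\mu$ and $(1-\eta-\lambda)\mu$. This gives a Poisson sample with noise $q^\lambda$ that dominates both samples as a signed measure. In the same way, both dominate a Poisson sample with noise $q^{-\lambda}$.

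By Lemma 1 and (5), the expected $L^1(\mu)$ distance between the two versions of $\xi$ is at most the increase of $\frac d{du}\mathbb E_{q^u}Z$ over $[-\lambda,\lambda]$, plus $o(1)$. Divide by $D_n$, let $n\to\infty$, and then let $\lambda\to0$. The bound tends to zero by regularity. □

*Remark 1* One motivation of [5] was the slope heuristics of Birgé and Massart [4], surveyed in [2]. There, $\mathbb EZ_n/n$ plays the role of the minimal penalty and $\mathbb EZ_n/n+\mathbb E\mathcal R_n$ that of the ideal penalty. At a regular noise level, Theorems 1 and 5 show that their ratio tends to $1+a_{\rm risk}/a$. This limit is free of the design and of the boundary, but it need not equal 2. If $q_0=q_1$, then (7) gives

$$\frac{a_{\rm risk}}a\ge\Big(1-\frac1d\Big)\frac{1-2q_0}{2q_0}.$$

So for our tie-breaking rule, the ratio exceeds 2 at every regular symmetric noise level below $1/6$, and it diverges as the noise vanishes.

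## Appendix: Tools from empirical process theory

*Proof of Lemma 2* For a set $A$, let $H(A)$ be the number of flipped labels in $A$ minus the number of other labels. For $\epsilon\in(0,1)$, define

$$T_0=\sup_C\big[H(A)+\epsilon N(A)+\epsilon\mu(A)\big],\qquad A=(C\triangle K)\cap W,$$

where $C$ runs over the lower sets. Every maximizer has $H(A)\ge0$. Thus $Z(W)\le T_0$ and $N(\mathcal E)+\mu(\mathcal E)\le2T_0/\epsilon$.

Split $W$ into disjoint parts, one in each column, and split each part according to the side of $K$. Then $T_0$ is at most a sum of $2m$ independent suprema. It suffices to bound the exponential moment of one of them, say for a part outside $K$.

Let $W_u$ be the portion of this part on which $t\le u$. Since lower sets have Lipschitz boundaries, the trace of $A$ lies between $W_u$ and $W_{u+\kappa}$ for some $u\in[-\infty,\infty]$. Choose levels $u_j$ with $\mu(W_{u_j})=j$, for as long as this is possible, starting from $u_0=-\infty$ and ending with $+\infty$.

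For some $j$, the trace of $A$ consists of $W_{u_j}$ and a subset of $W_{u_{j+1}+\kappa}\setminus W_{u_j}$. The latter set is deterministic and has mass at most $1+\kappa\rho$. Its contribution is at most twice its number of observations, plus a constant, and it is independent of the contribution of $W_{u_j}$.

For $\epsilon$ small in terms of $\beta$, the Poisson Laplace transform gives

$$\mathbb E\exp\big(\epsilon[H(W_{u_j})+\epsilon N(W_{u_j})+\epsilon j]\big)\le\exp\big(j(-\beta\epsilon+O(\epsilon^2))\big)\le e^{-j\beta\epsilon/2}.$$

Summing over $j$ bounds the exponential moment of the supremum by a constant. Hence $\mathbb Ee^{\epsilon T_0}\le e^{\kappa m}$. The variance bound follows from (3) and (4). □

*Proof of Lemma 3* It suffices to treat finite $h$, with constants independent of $h$. We bound the height of the envelope above $K$. The bound below $K$ is symmetric.

Fix $x_0\in I_0$, an integer $k\ge d$ and a large number $R$. Let $\psi_0(x)=R+\gamma|x-x_0|$. For $0\le\lambda\le1$, the set $\{s\le\lambda\psi_0\}$ is a lower set. Comparing a maximizer $C$ with its intersection with this set gives

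$$S\big(C\cap W\cap\{s>\lambda\psi_0\}\big)\ge0.$$

Integrate against $k\lambda^{k-1}d\lambda$ to obtain

$$\sum_{X_i\in C\cap W}w(X_i)Y_i\ge0,\qquad w=\min(1,s_+/\psi_0)^k. \tag{11}$$

Over each $I$, the set $C\cap W\cap\{s>0\}$ contains $\{0<s\le m\}$ and is contained in $\{0<s\le m+\kappa\}$, for some integer $0\le m\le h$. Its contribution to (11) is therefore at most

$$T_I(m)=\sum_{0<s\le m}wY+\sum_{m<s\le m+\kappa}w,$$

where the sums run over the observations of $W$ above $I$.

Let $\psi_I=\min_I\psi_0$ and $w_I(m)=\min(1,m/\psi_I)^k$. For $m\ge1$, the variable $T_I(m)/w_I(m)$ is a Poisson sum with bounded terms, total intensity $O(m)$, and mean at most $-cm+\kappa$. Here and below the constants may depend on $k$. Bernstein's inequality gives

$$\mathbb P\{T_I(m)>-cm\,w_I(m)\}\le\kappa e^{-cm}. \tag{12}$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\sup_mT_I(m)_+\le\kappa\sum_{m\ge0}(m+1)\,w_I(m+1)\,e^{-cm/2}\le\kappa\psi_I^{-k}.$$

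Summing over $I$, we get $\mathbb E\sum_I\sup_mT_I(m)_+\le\kappa R^{d-1-k}$.

Suppose that $C$ reaches height $R$ over $I_0$. The corresponding $m$ is then at least $R/2$. By (12), outside an event of probability $\kappa e^{-cR}$, this column contributes at most $-cR$ to (11). The other columns must make up for it. By Markov's inequality, the probability that some maximizer reaches height $R$ over $I_0$ is at most

$$\kappa e^{-cR}+\kappa R^{d-2-k}.$$

Since $k$ is arbitrary, all moments of $R_I$ are bounded. Splitting the column into unit layers and applying Hölder's inequality gives the same for $N_I$. This proves (a).

For (b), replace a maximizer $C$ by $(C\cup\{s\le-\psi\})\cap\{s\le\psi\}$. This changes its value by at most $N(\mathcal E\setminus P)$, and

$$N(\mathcal E\setminus P)\le\sum_IN_I\,\mathbf 1\big\{R_I\ge\gamma(\operatorname{dist}(I,\partial Q)-1)\big\}.$$

By (a), the expectation of each term decays faster than any power of $\operatorname{dist}(I,\partial Q)$. At most $\kappa(1+u)(\ell+u)^{d-2}$ cubes $I$ lie within distance $u$ of $\partial Q$. Summation gives the bound $\kappa\ell^{d-2}$. □
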